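# ON THE DENSITY OF LAGRANGIAN SADDLE-POINTS AND SUPPORT POINTS WITHOUT LOCAL CONVEXITY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

**1.1** Hurwicz and Uzawa [9] asked which complete metric linear spaces (*F-spaces*) admit Lagrangian multipliers when the positive orthant has no interior. One of their conclusions was that local convexity is not necessary, but the argument for it does not hold (see 1.3).

What can be had in a Banach space was found soon afterwards by Bishop and Phelps [1] and by Brøndsted and Rockafellar [3]. The support points of a closed convex set are dense in its boundary, and a closed concave program acquires a saddle-point after an arbitrarily small change in its right-hand side. Both statements fail in every locally convex F-space that is not normable.

We show that they can nevertheless hold with no local convexity at all, the second under the regularity condition of [9]. Every separable F-space is a closed subspace of an F-space in which

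- the support points of every closed convex set are dense in its boundary, and
- every closed, regular concave program with finite value has no duality gap, and has saddle-points for right-hand sides arbitrarily near the given one.

Starting from $\ell_p$, $0<p<1$, we obtain such a space which is locally bounded, has a separating dual and density character $\aleph_1$, and is not locally convex. No special set-theoretic hypothesis is used.

We also determine exactly the F-spaces in which these programs have no duality gap. It follows that among *separable* F-spaces local convexity is necessary, and that the two density statements characterize Banach spaces. Thus the cardinal $\aleph_1$ cannot be lowered.

**1.2** All spaces are real, and "functional" means continuous linear functional. An F-space $Z$ carries an F-norm $|\cdot|$ which defines its topology, is subadditive, and satisfies $|\lambda z|\le|z|$ for $|\lambda|\le1$. A point $c$ of a convex set $C$ is a *support point* if some non-null functional attains its maximum over $C$ at $c$. The other points of $C$ are *non-support points*.

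A *program* in $Z$ consists of a closed convex cone $P\subseteq Z$ which orders $Z$, a convex subset $X$ of a linear space, and concave functions $f:X\to\mathbb R$ and $g:X\to Z$.¹ For $b\in Z$, let $v(b)$ be the supremum of $f(x)$ subject to $x\in X$ and $g(x)\ge b$, and put

$$\Phi_b(x,z^*)=f(x)+z^*[g(x)-b]. \tag{1}$$

There is a *saddle-point at $b$* if this problem has a solution $x_b$ and some functional $z_b^*\ge0$ satisfies

$$\Phi_b(x,z_b^*)\le\Phi_b(x_b,z_b^*)\le\Phi_b(x_b,z^*)\qquad(x\in X,\ z^*\ge0). \tag{2}$$

We call the program *admissible* if it is closed and regular in the following sense.

(C) The set $A=\{(y,z): y\le f(x),\ z\le g(x)\text{ for some }x\in X\}$ is closed in $\mathbb R\times Z$, and $v(0)$ is finite.

(R) Each non-null functional $z^*\ge0$ satisfies $z^*[g(x)]>0$ for some $x\in X$.

Condition (R) is the condition $(R''_C)$ of [9], now usually named after Karlin. It is the weakest of those considered there. We study four properties of the space $Z$.

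(L) For every admissible program there are $b_n\to0$, with $v(b_n)\to v(0)$, such that there is a saddle-point at each $b_n$.

(D) For every admissible program, $v(0)=\inf_{z^*\ge0}\sup_{x\in X}\Phi_0(x,z^*)$.

(BP) The support points of every closed convex set are dense in its boundary.

(H) Every non-empty closed convex set other than $Z$ lies in a closed half-space.

**1.3** The theorem of [9] replaces the interior of $P$ by its core. By Baire's theorem, however, the core of a closed convex set in an F-space equals its interior. Also, no element of $\ell_p$ is bounded away from zero, as [9, (15)] requires. The spaces $\ell_p$ are therefore not covered.

Two examples of a familiar kind show what actually happens. In both, $X=P$ is the positive orthant, $g(x)=u-x$ with $u$ strictly positive, and $f$ is continuous and increasing. Then $A=\{(y,z):z\le u,\ y\le f(u-z)\}$ is closed, and (R) holds with $x=0$.

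First, in $L_p[0,1]$, $1\le p<\infty$, take $f(x)=\int\sqrt x$ and $u(t)=t^2$. A multiplier at $b=0$ would have to be the function $1/(2t)$, which is not integrable. So the perturbation in (L) is needed even in Hilbert space.

Second, in $\ell_p$, $0<p<1$, take $f(x)=\sum x_i^p$. Consider the vectors having $n$ coordinates equal to $1/n$ and the rest zero. Each functional is bounded on these vectors, while $f=n^{1-p}$. Hence $\sup_x\Phi_b(x,z^*)=\infty$ for all $b$ and $z^*$, and both (L) and (D) fail.

**1.4** The earlier results known to us outside Banach spaces are mostly negative. Klee [14] found a closed convex set without support points in the space $(s)$ of all sequences. Peck [15] found bounded examples in other Fréchet spaces. Fonf [8], answering questions of Klee and of Borwein and Tingley [2], found them in every incomplete separable normed space.

Duren, Romberg and Shields [5] and Shapiro [17] exhibited proper closed weakly dense subspaces of $H_p$ and $\ell_p$, $p<1$. Kalton [11] did so in every separable non-locally convex F-space with a separating dual. He also proved [10] that an F-space is locally convex if all its closed subspaces are weakly closed. We know of no earlier example of a non-normable F-space with (BP), or of a non-locally convex one with (H).

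We shall use four known results.

*Lemma A* (sandwich form of the Hahn–Banach theorem). Let $\rho$ be a convex function into $(-\infty,\infty]$, not identically $\infty$. If $\rho\ge\alpha-p$ for a number $\alpha$ and a seminorm $p$, then $\rho\ge\alpha+z^*$ for some linear $z^*$ with $|z^*|\le p$.

*Lemma B* (Ekeland [7]). Let $\rho$ be lower semicontinuous and bounded below on a complete metric space $(M,d)$, and finite at $z_0$. For every $c>0$ there is $z\in M$ such that $\rho(z)+c\,d(z,z_0)\le\rho(z_0)$ and $\rho(z')\ge\rho(z)-c\,d(z',z)$ for all $z'\in M$.

*Lemma C* (Klee [13]). A linear topological space whose topology is given by some complete metric is an F-space.

*Lemma D* (Eidelheit [6]; Klee [14]). Every non-normable locally convex F-space has $(s)$ as a quotient. The space $(s)$ contains a non-empty proper closed convex set without support points.

**1.5** Our space is a twisted sum of the given space $E$ and $\ell_1(\Gamma)$, with $\Gamma$ uncountable. It is a vector-valued variant of the constructions of Ribe [16] and of Kalton and Peck [12]. In such a sum, an average of $m$ disjoint unit vectors acquires a component in $E$, determined by the value of a Lipschitz function $\varphi$ at $\log m$.

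Condition (R) supplies uncountably many nearly disjoint feasible directions. We choose $\varphi$ to wander so slowly that, despite the errors, the component of their averages can be placed near any point in the ball of a prescribed seminorm. A displacement that is small only in the seminorm can then be turned, at a proportional cost in the objective, into one that is small in the topology. This lets Lemma B produce a linear multiplier.

## 2. Two Theorems on Lagrangian Saddle-Points.

**2.1 Theorem 1.** *Let $E$ be a separable F-space and $\mu$ a continuous seminorm on $E$. There is an F-space $Z$ of density character $\aleph_1$, containing $E$ as a closed subspace and with $Z/E$ isomorphic to $\ell_1(\aleph_1)$, such that:*

*(i) $Z$ has the properties (L), (BP), (H) and (D);*

*(ii) a functional on $E$ extends to $Z$ if and only if it is bounded by a multiple of $\mu$;*

*(iii) if $\mu$ is a norm, the functionals on $Z$ separate points; if $E$ is locally bounded, so is $Z$.*

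**Theorem 2.** *In every F-space $Z$, (L) implies (BP) and (BP) implies (H). Each of (H) and (D) is equivalent to*

(N) *whenever $C$ is a convex set having $0$ as a non-support point, and $U$ is a neighborhood of $0$, the set $C+U$ contains a convex neighborhood of $0$.*

*Suppose further that $Z$ is separable or, more generally, contains a bounded convex set on which no non-null functional vanishes identically. Then (H), (D) and (N) hold if and only if $Z$ is locally convex. In this case each of (L) and (BP) holds if and only if $Z$ is isomorphic to a Banach space.*

### 2.2 Proof of Theorem 1.

**(a) Reduction to convex functions.** This step is valid in any F-space. Call $\rho:Z\to(-\infty,\infty]$ *admissible* if it is convex and lower semicontinuous, and $0$ is a non-support point of $\operatorname{dom}\rho=\{\rho<\infty\}$.

For an admissible program, $v$ is concave and its hypograph is the closed set $A$. If $v(b)=\infty$, then $v(\lambda b)=\infty$ for $0<\lambda\le1$, and so $v(0)=\infty$, which is excluded. The domain of $\rho=-v$ is $g(X)-P$, and (R) says that $0$ is a non-support point of it. Thus $\rho$ is admissible. Conversely, every admissible $\rho$ arises in this way: take $P=\{0\}$, $X=\operatorname{dom}\rho$, $f=-\rho$ and $g(x)=x$.

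For a number $\alpha$ and a functional $z^*$, the definition of $v$ gives

$$\rho\ge\alpha+z^*\iff z^*\ge0\ \text{ and }\ \Phi_0(x,z^*)\le-\alpha\ \text{ for all }x\in X. \tag{3}$$

Hence (D) means that, for every admissible $\rho$, the value $\rho(0)$ is the supremum of the values at $0$ of the continuous affine minorants of $\rho$.

Next, there is a saddle-point at $b$ if and only if $\rho(b)$ is finite and $\rho$ has a *subgradient* at $b$, that is, a functional $z_b^*$ with $\rho(z)\ge\rho(b)+z_b^*(z-b)$ for all $z$. Indeed, by (3), the subgradient inequality says that $z_b^*\ge0$ and $\Phi_b(x,z_b^*)\le v(b)$ for all $x$. This follows from (2) on taking $z^*=0$. It also implies (2): a solution $x_b$ exists because $A$ is closed, and $\Phi_b(x_b,z^*)\ge v(b)$ for all $z^*\ge0$.

**(b) A slow path.** Fix $\eta=1/100$.

**Lemma 1.** *Let $\beta_1,\beta_2,\dots$ be points of a Banach space $B$, and let $K$ be their absolutely convex hull. There is a $1$-Lipschitz map $\varphi:\mathbb R\to K$, vanishing on $(-\infty,1]$, with the following property. Whenever*

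$$|a_0-\tfrac12|+\sum_{k\ge1}|a_k|\le\eta,\qquad L_k\ge0\ \ (k\ge0),\qquad L_0\le1, \tag{4}$$

*every point of $\frac13K$ is a limit point, as $\tau\to\infty$, of*

$$G(\tau)=\sum_{k\ge0}a_k\,[\varphi(L_k+\tau)-\varphi(L_k)]. \tag{5}$$

*Proof.* Let $K_n$ be the absolutely convex hull of $\beta_1,\dots,\beta_n$. It is compact. Choose $h_n\ge1$ and a $1$-Lipschitz path $\chi_n:[0,h_n]\to K_n$ which begins and ends at $0$ and passes within $1/n$ of every point of $K_n$.

Let $n(1)\le n(2)\le\cdots$ list the positive integers, each $n$ being repeated a finite number $N_n\ge n(1+h_n)$ of times. Put

$$t_1=1,\qquad\theta_j=\frac1{j\,t_j},\qquad t_{j+1}=t_j+\frac{h_{n(j)}}{\theta_j}.$$

Define $\varphi(t)=\chi_{n(j)}(\theta_j(t-t_j))$ on $[t_j,t_{j+1}]$, and $\varphi(t)=0$ for $t\le1$. Then $t_j\to\infty$, the $\theta_j$ decrease from $1$, and $\varphi$ is $\theta_j$-Lipschitz on $[t_j,\infty)$. The series (5) converges absolutely, and $G$ is $1$-Lipschitz.

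Let $\beta\in\frac13K$, and take any $n$ so large that $\beta\in\frac13K_n$. Among the $N_n$ indices $j$ with $n(j)=n$, there is one for which

$$\sum\{|a_k|:t_j<L_k\le t_{j+1}\}\le1/N_n .$$

Note that $j\ge n$. For $\tau\in[t_j,t_{j+1}]$, divide the terms of (5) into three groups.

If $L_k>t_{j+1}$, the bracket has norm at most $\theta_{j+1}t_{j+1}\le1/n$. These terms contribute at most $1/n$.

If $t_j<L_k\le t_{j+1}$, the bracket has norm at most $\theta_jt_{j+1}\le1+h_n$. By the choice of $j$, these terms also contribute at most $1/n$.

If $L_k\le t_j$, as is the case for $k=0$, then $\|\varphi(L_k+\tau)-\varphi(\tau)\|_B\le\theta_jt_j\le1/n$.

Consequently $\|G(\tau)-\sigma\varphi(\tau)+\omega\|_B\le3/n$, where

$$\sigma=\sum_{L_k\le t_j}a_k\in[\tfrac12-\eta,1],\qquad\omega=\sum_{L_k\le t_j}a_k\varphi(L_k)\in\eta K_n .$$

The last inclusion holds because $\varphi(L_0)=0$ and $\varphi(t)\in K_n$ for $t\le t_j$. Neither $\sigma$ nor $\omega$ depends on $\tau$, and $(\beta+\omega)/\sigma\in K_n$. Choose $\tau\in[t_j,t_{j+1}]$ with $\varphi(\tau)$ within $1/n$ of this point. Then $\|G(\tau)-\beta\|_B\le4/n$ and $\tau\ge t_n$. ∎

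**(c) The space.** Let $v_1,v_2,\dots$ be dense in $V=\{s\in E:\mu(s)\le1\}$. Choose $0<\varepsilon_i\le1$ with $\sum|\varepsilon_iv_i|<\infty$. Let $B=\ell_1$, and define $T:B\to E$ by $T\xi=\sum\xi_i\varepsilon_iv_i$. This map is linear, is continuous by dominated convergence, and satisfies $\mu(T\xi)\le\|\xi\|_B$.

Apply Lemma 1 with $\beta_i$ equal to $1/\varepsilon_i$ times the $i$-th unit vector. Then $T(K)$ is a dense subset of $V$. Put

$$\psi(a)=a\,\varphi(\log(1/|a|))\quad(a\ne0),\qquad\psi(0)=0 .$$

The map $\psi:\mathbb R\to B$ is continuous, and

$$\|\psi(a)+\psi(a')-\psi(a+a')\|_B\le2(|a|+|a'|), \tag{6}$$

$$\|\lambda\psi(a)-\psi(\lambda a)\|_B\le\big|\lambda\log|\lambda|\big|\,|a|, \tag{7}$$

$$\mu(T\psi(a))\le|a|,\qquad\mu(T\psi(a)-T\psi(a'))\le2|a-a'|. \tag{8}$$

For (6), put $m=|a|+|a'|>0$ and apply the estimate

$$\|\psi(u)-u\varphi(\log(1/m))\|_B\le|u|\log(m/|u|)\le m/e$$

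to $u=a,\ a',\ a+a'$. Inequality (7) and the first half of (8) are immediate. For the second half, suppose $0<|a'|\le|a|$ and write

$$\psi(a)-\psi(a')=(a-a')\varphi(\log(1/|a|))+a'\,[\varphi(\log(1/|a|))-\varphi(\log(1/|a'|))].$$

The last term has norm at most $|a'|\log(|a|/|a'|)\le|a|-|a'|$.

Let $\Gamma$ have cardinality $\aleph_1$. Let $Z$ be the set $E\times\ell_1(\Gamma)$, with coordinate maps $\Theta(s,x)=s$ and $\pi(s,x)=x$. Give it the product topology, which is defined by the complete metric

$$d(z,z')=|\Theta z-\Theta z'|+\|\pi z-\pi z'\|_1 .$$

Define the operations

$$(s,x)+(s',x')=\Big(s+s'+T\sum_\gamma[\psi(x_\gamma)+\psi(x'_\gamma)-\psi(x_\gamma+x'_\gamma)],\ x+x'\Big), \tag{9}$$

$$\lambda(s,x)=\Big(\lambda s+T\sum_\gamma[\lambda\psi(x_\gamma)-\psi(\lambda x_\gamma)],\ \lambda x\Big). \tag{10}$$

By (6) and (7), these series converge absolutely in $B$, with tails uniformly small along any convergent sequence of arguments. So both operations are jointly continuous.

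On the dense set where $x$ has finite support, the bijection $(s,x)\mapsto(s+T\sum\psi(x_\gamma),x)$ carries them to the coordinatewise operations. The axioms of a linear space therefore hold there, and by continuity everywhere. By Lemma C, $Z$ is an F-space, and its density character is $\aleph_1$. The map $\pi$ is linear, open and onto, and its kernel $E\times\{0\}$ is a copy of $E$.

The map $\Theta$ need not be linear. But (9) gives

$$(s,x)+(s',x')=(s+s',x+x')\quad\text{if $x$ and $x'$ have disjoint supports.} \tag{11}$$

Let $s\mapsto\hat s$ be the canonical map of $E$ into the Banach space obtained by completing $E/\mu^{-1}(0)$ under $\mu$. Put

$$J(s,x)=\hat s+\sum_\gamma\widehat{T\psi(x_\gamma)},\qquad\|z\|=\|Jz\|+\|\pi z\|_1 .$$

By (8), $J$ is well defined and continuous, and by (9) and (10) it is linear. Thus $\|\cdot\|$ is a continuous seminorm on $Z$. It agrees with $\mu$ on $E$, and it is a norm if $\mu$ is one. From (8) we also obtain

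$$\mu(\Theta z-\Theta z')\le2\|z-z'\|,\qquad\|(s,x)\|\le\mu(s)+2\|x\|_1. \tag{12}$$

**(d) Averages.** Let $e_\gamma$ be the unit vectors of $\ell_1(\Gamma)$, and put $u_\gamma=(0,\frac12e_\gamma)$.

**Lemma 2.** *Suppose that $\|w_\gamma-u_\gamma\|\le\eta$ for all $\gamma$ in an uncountable set $\Gamma'\subseteq\Gamma$, and let $W$ be the convex hull of these $w_\gamma$. Let $z\in Z$ and $\delta>0$. Then every $s\in E$ with $\mu(s-\Theta z)\le\delta/4$ belongs to the closure, in the topology of $E$, of*

$$\{\Theta(z+\delta w):w\in W\}. \tag{13}$$

*Proof.* We first thin out the family, as in the usual proof of the $\Delta$-system lemma. For $\gamma\in\Gamma'$, choose an injection $i_\gamma:\{0,1,2,\dots\}\to\Gamma$ with $i_\gamma(0)=\gamma$ whose range contains the support of $\pi w_\gamma$. Let $a^\gamma\in\ell_1$ list the coordinates of $\pi w_\gamma$ in this order.

The pairs $(\Theta w_\gamma,a^\gamma)$ lie in the separable complete metric space $E\times\ell_1$. Hence there are uncountable sets $\Gamma'\supseteq\Gamma_0\supseteq\Gamma_1\supseteq\cdots$ such that, on $\Gamma_k$, these pairs form a set of diameter at most $2^{-k}$, and the map $\gamma\mapsto i_\gamma(k)$ is either injective or constant. Let $(\bar s,a)$ be the point to which these sets of pairs shrink.

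Let $I$ be the set of $k$ for which the injective case occurs; thus $0\in I$. For $k\notin I$, let $i(k)$ be the constant value. These values are distinct. Put $\bar x=\sum_{k\notin I}a_ke_{i(k)}$. By the hypothesis and (12),

$$|a_0-\tfrac12|+\sum_{k\ge1}|a_k|\le\eta,\qquad\mu(\bar s)\le2\eta,\qquad\|(\bar s,\bar x)\|\le4\eta. \tag{14}$$

Let $\Delta$ be the countable set consisting of the support of $\pi z$ and the points $i(k)$, $k\notin I$. Fix an integer $m\ge1$. Choose distinct points $i(j,k)\in\Gamma\setminus\Delta$, for $1\le j\le m$ and $k\in I$, and put

$$x^j=\sum_{k\in I}a_ke_{i(j,k)},\qquad w^j=(\bar s,\bar x+x^j),\qquad s_m=\Theta\Big(z+\frac\delta m\sum_{j=1}^mw^j\Big).$$

We claim that $s_m$ lies in the closure of (13). Given $N$, choose $\gamma_1,\dots,\gamma_m\in\Gamma_N$ successively, so that the points $i_{\gamma_j}(k)$, for $j\le m$, $k\in I$, $k\le N$, are distinct and lie outside $\Delta$. At each step only countably many indices are excluded.

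Some permutation of $\Gamma$ fixes $\Delta$ pointwise and sends each of these finitely many points $i_{\gamma_j}(k)$ to $i(j,k)$. Acting on the second coordinate, it defines a linear map $\Pi_N:Z\to Z$ which preserves $\Theta$ and fixes $z$. Moreover,

$$d(\Pi_Nw_{\gamma_j},w^j)\le|\Theta w_{\gamma_j}-\bar s|+\|a^{\gamma_j}-a\|_1+2\sum_{k>N}|a_k|,$$

which tends to $0$ as $N\to\infty$. Therefore

$$\Theta\Big(z+\frac\delta m\sum_jw_{\gamma_j}\Big)=\Theta\Big(z+\frac\delta m\sum_j\Pi_Nw_{\gamma_j}\Big)\longrightarrow s_m,$$

and the claim follows.

We now compute $s_m$. Put $\bar z=z+\delta(\bar s,\bar x)$. By (11), $w^j=(\bar s,\bar x)+(0,x^j)$, so

$$z+\frac\delta m\sum_jw^j=\bar z+\sum_j\frac\delta m(0,x^j).$$

The second coordinates of the $m+1$ terms on the right have disjoint supports. Hence (10) and (11) give

$$s_m=\Theta\bar z-\delta\,TG(\log(m/\delta)). \tag{15}$$

Here $G$ is the function (5) formed from the non-zero $a_k$ with $k\in I$, and $L_k=\log(1/|a_k|)$. Conditions (4) hold by (14).

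The gaps between successive numbers $\log(m/\delta)$ tend to zero, and $G$ is Lipschitz. By Lemma 1, the closure of the sequence $TG(\log(m/\delta))$ therefore contains $\frac13T(K)$, and hence $\frac13V$. Finally, (12) and (14) give

$$\mu(\Theta\bar z-s)\le8\eta\delta+\delta/4<\delta/3 .$$

By (15), $s$ lies in the closure of the sequence $(s_m)$. ∎

**(e) The multipliers.** Let $\rho$ be admissible; we may assume $\rho(0)=0$. The convex cone generated by $\operatorname{dom}\rho$ is dense for the seminorm $\|\cdot\|$, since otherwise the Hahn–Banach theorem would make $0$ a support point. So for each $\gamma$ we can choose $w_\gamma$ in this cone with $\|w_\gamma-u_\gamma\|\le\eta$.

By convexity, $\rho(w_\gamma/n)\le1$ for some positive integer $n$. One value of $n$ serves for uncountably many $\gamma$. Put $\kappa=1/n$, and let $W$ be the convex hull of the corresponding $w_\gamma$. Then Lemma 2 applies to $W$, and

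$$\rho(\kappa w)\le1,\qquad\|\pi w\|_1\le\tfrac12+\eta\qquad(w\in W). \tag{16}$$

Let $0<\varepsilon\le\frac12$. Choose $0<r\le\varepsilon$ so small that $\rho(z)\ge-\varepsilon$ and $\|z\|\le\kappa/32$ on $M=\{z:d(z,0)\le2r\}$. Lemma B, with $c=1/r$, yields $b\in M$ such that

$$-\varepsilon\le\rho(b)\le0,\qquad d(b,0)\le r,\qquad\rho(z')\ge\rho(b)-d(z',b)/r\quad(z'\in M). \tag{17}$$

We show that $\rho$ has a subgradient at $b$. Let $0<\delta\le r$, and let $z$ be any point with $\|z-b\|\le\delta\kappa/16$. (It need not lie in $M$.) Then $\|z\|\le\kappa/16$, and so $\|(1-\delta)z-b\|\le\delta\kappa/8$. By (12),

$$\mu\big(\Theta b-\Theta((1-\delta)z)\big)\le\delta\kappa/4 .$$

Apply Lemma 2 at the point $(1-\delta)z$, with $\delta\kappa$ in place of $\delta$. It gives $w\in W$ such that

$$z'=(1-\delta)z+\delta\kappa w$$

satisfies $|\Theta z'-\Theta b|\le\delta/4$. Also $\|\pi z'-\pi b\|_1\le\delta\kappa(\frac18+\frac12+\eta)$. Thus $d(z',b)\le\delta$, and $z'\in M$. From (16), (17) and convexity,

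$$\rho(b)-\delta/r\le\rho(z')\le(1-\delta)\rho(z)+\delta .$$

Since $\rho(b)\ge-1$ and $\delta\le\frac12$, this implies $\rho(z)\ge\rho(b)-2(2+1/r)\delta$.

If $\|z-b\|<r\kappa/16$, we may let $\delta$ decrease to $16\|z-b\|/\kappa$. We obtain

$$\rho(z)\ge\rho(b)-\frac{32(2+1/r)}{\kappa}\,\|z-b\|. \tag{18}$$

By convexity, (18) then holds for every $z\in Z$. Lemma A supplies a subgradient at $b$ which is bounded by a multiple of $\|\cdot\|$. Since $d(b,0)\le\varepsilon$ and $|\rho(b)|\le\varepsilon$, property (L) follows from (a). The other three properties in (i) follow from Theorem 2, whose proof does not use Theorem 1.

**(f) The remaining assertions.** A functional on $Z$ is an admissible function, and it is its own only subgradient. By (e), it is bounded by a multiple of $\|\cdot\|$. Since $\|\cdot\|$ agrees with $\mu$ on $E$, the Hahn–Banach theorem gives (ii) and the first part of (iii).

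Finally, let $U$ be a bounded neighborhood of $0$ in $E$. By (7) and (10), $\lambda(s,x)\to0$ as $\lambda\to0$, uniformly for $s\in U$ and $\|x\|_1\le1$. So $Z$ has a bounded neighborhood of $0$. ∎

### 2.3 Proof of Theorem 2.

Here $Z$ is an arbitrary F-space. We establish

$$(L)\Rightarrow(BP)\Rightarrow(H)\Rightarrow(N)\Rightarrow(D)\Rightarrow(H).$$

Two of the steps use the same function. If $C$ is closed and convex, $0$ is a non-support point of $C$, and $u\notin C$, put

$$\rho(z)=\min\{-\lambda:0\le\lambda\le1,\ z+\lambda u\in C\}, \tag{19}$$

with $\rho(z)=\infty$ if no such $\lambda$ exists. This function is convex, and it is lower semicontinuous because $[0,1]$ is compact. Its domain contains $C$, so it is admissible. Also $\rho(0)>-1$, and $\rho=-1$ on $C-u$.

**(a) (L) ⇒ (BP).** *Proof.* It suffices to approximate a boundary point of $C$ which is not itself a support point, and we take this point to be $0$. Choose $u\notin C$ with $|u|<\varepsilon$, and form (19). By (L), there is $b$ with $|b|<\varepsilon$ and $\rho(b)=-\lambda>-1$ at which $\rho$ has a subgradient $z^*$.

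Put $c=b+\lambda u\in C$, so that $|c|<2\varepsilon$. For $c'\in C$ we have $\rho(c'-\lambda u)\le-\lambda$, whence $z^*(c'-c)\le0$. From $\rho(c-u)=-1$ we get $z^*(u)\ge1$. So $z^*$ is non-null, and $c$ is a support point.

**(b) (BP) ⇒ (H).** *Proof.* Since $Z$ is connected, a non-empty proper closed convex set has a boundary point. It therefore has a support point.

**(c) (H) ⇒ (N).** *Proof.* The argument has three steps. The second adapts Kalton's method of selecting basic sequences [10], and the third follows the proof of the open mapping theorem.

*Step 1. If $C'$ is non-empty and convex, and $\sup_{C'}z^*>z^*(y)$ for every non-null functional $z^*$, then $y$ lies in the closure of $C'$.*

The closed convex cone generated by $C'-y$ lies in no closed half-space, so by (H) it is $Z$. Fix $c\in C'$. There are $\lambda_n\ge0$ and $c_n\in C'$ with $\lambda_n(c_n-y)\to y-c$. Then $(c+\lambda_nc_n)/(1+\lambda_n)\to y$, as required.

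Now let $C$ be as in (N). The convex neighborhoods of $0$ define a linear topology $\tau_c$ on $Z$, possibly not Hausdorff, in which every functional is continuous. The convex hulls $V_n$ of the sets $\{|z|<1/n\}$ form a base at $0$ for it. Put

$$q(z)=\inf\{\delta+|z-\delta c|:\delta>0,\ c\in C\}.$$

Then $q$ is subadditive, $0\le q(z)\le|z|$, and $q(\lambda z)\le q(z)$ for $0\le\lambda\le1$. Its lower semicontinuous envelope $\tilde q$ for the topology $\tau_c$ inherits these properties.

*Step 2. For each $\varepsilon>0$, we have $\tilde q<\varepsilon$ on some $V_n$.*

If not, there are $\alpha>0$ and $x_k\in V_k$ with $\tilde q(x_k)\ge2\alpha$. We construct $y_n\in V_n$ such that $\tilde q>\alpha$ on the convex hull $H_n$ of $y_1,\dots,y_n$. Take $y_1=x_1$.

Given $H_{n-1}$, compactness and lower semicontinuity provide $0<\varepsilon<\alpha$ and $l\ge n$ with $\tilde q>\alpha+\varepsilon$ on $H_{n-1}+V_l$. Choose $\Lambda\ge1$ such that $|h/\Lambda|<\varepsilon$ for all $h\in H_{n-1}$. Then choose $k$ so large that $y_n=\Lambda^2x_k$ lies in $V_l$.

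Consider $y=(1-\lambda)h+\lambda y_n$, with $h\in H_{n-1}$ and $0\le\lambda\le1$. If $\lambda\le1/\Lambda$, then

$$\tilde q(y)\ge\tilde q(h+\lambda y_n)-|\lambda h|>\alpha .$$

If $\lambda>1/\Lambda$, then $\lambda\Lambda^2>\Lambda\ge1$, and

$$\tilde q(y)\ge\tilde q\big(y/(\lambda\Lambda^2)\big)\ge\tilde q(x_k)-|h/\Lambda|>\alpha .$$

This completes the construction.

Put $C'=\frac\alpha2C-\bigcup_nH_n$. For a non-null $z^*$ we have $\sup_Cz^*>0$ and $z^*(y_n)\to0$, so $\sup_{C'}z^*>0$. By Step 1, there are $y\in\bigcup_nH_n$ and $c\in C$ with $|y-\frac\alpha2c|<\frac\alpha2$. Then $\tilde q(y)\le q(y)<\alpha$, a contradiction.

*Step 3.* Let $0<\varepsilon\le\frac12$. Choose $n_1<n_2<\cdots$ with $\tilde q<\varepsilon2^{-k}$ on $V_{n_k}$. Each point of $V_{n_k}$ is then a $\tau_c$-limit of points at which $q<\varepsilon2^{-k}$. Given $z\in V_{n_1}$, we can therefore choose successively $\delta_k>0$, $c_k\in C$ and $u_k\in Z$ with

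$$\delta_k+|u_k|<\varepsilon2^{-k},\qquad z-\sum_{j\le k}(\delta_jc_j+u_j)\in V_{n_{k+1}} .$$

By completeness, $u=\sum u_k$ exists, and $|u|<\varepsilon$. The points $\sum_{j\le k}\delta_jc_j$ lie in $\frac12C$ and converge to $z-u$ in $\tau_c$. Hence $z^*(z-u)\le\frac12\sup_Cz^*$ for every functional $z^*$.

For non-null $z^*$ the supremum is positive, possibly infinite, and so it exceeds $z^*(z-u)$. By Step 1, $z-u$ lies in the closure of $C$. Thus $V_{n_1}\subseteq C+\{z:|z|<2\varepsilon\}$, which proves (N).

**(d) (N) ⇒ (D).** *Proof.* Let $\rho$ be admissible, with $\rho(0)=0$, and let $0<\delta<1$. The set $C=\{\rho\le1\}$ generates the same cone as $\operatorname{dom}\rho$, so $0$ is a non-support point of $\delta C$. Choose a balanced neighborhood $U$ of $0$ on which $\rho>-\delta$. By (N), there is a continuous seminorm $p$ with $\{p\le1\}\subseteq\delta C+U$.

If $p(z)\le1$, write $-z=\delta c+u$ with $c\in C$ and $u\in U$. Then $(z+\delta c)/(1+\delta)\in U$, and convexity gives $\rho(z)+\delta>-\delta(1+\delta)$. So $\rho\ge-3\delta$ on $\{p\le1\}$. By convexity again, $\rho\ge-3\delta-3\delta p$ everywhere. Lemma A now gives a continuous affine minorant whose value at $0$ is $-3\delta$.

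**(e) (D) ⇒ (H).** *Proof.* Suppose that a non-empty proper closed convex set $C$ lies in no closed half-space. Translate it to contain $0$, and form (19). A continuous affine minorant of $\rho$ is at most $-1$ on $C-u$. It is therefore a constant not exceeding $-1$. Since $\rho(0)>-1$, (D) fails.

**(f) The last part of the theorem.** A separable space contains a bounded convex set with dense span: take the image of the unit ball under the map $T$ of 2.2(c), with $E=Z$ and $\mu=0$.

Let $C_0$ be a bounded convex set on which no non-null functional vanishes identically. The convex hull $C$ of $C_0\cup(-C_0)$ is bounded and has $0$ as a non-support point. Given a neighborhood $U$ of $0$, choose $\delta>0$ with $\delta C\subseteq U$. If (N) holds, $U+U$ contains a convex neighborhood of $0$, so $Z$ is locally convex. Conversely, local convexity clearly implies (N).

Suppose now that $Z$ has (BP). Then it is locally convex. If it were not normable, Lemma D would give a quotient map onto $(s)$. The inverse image of Klee's set would have no support points, because a functional bounded above on it vanishes on the kernel and so descends to $(s)$. Hence $Z$ is normable.

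Finally, a Banach space has (L) by Lemmas B and A. This is the theorem of [3]. ∎

## 3. Applications.

**3.1** Theorem 2 classifies the separable spaces examined in [9].

| Space | (D) and (H) | (L) and (BP) |
|---|---|---|
| $\ell_p$, $L_p$, $1\le p<\infty$ | hold | hold |
| $(s)$ | hold | fail |
| $\ell_p$, $L_p$, $0<p<1$, and the space $(S)$ of measurable functions | fail | fail |

By Theorem 1, each of them is a closed subspace of a space having all four properties.

Taking $E=\ell_p$, $0<p<1$, with $\mu$ the $\ell_1$-norm, gives the space announced in 1.1. Every functional on $\ell_p$ extends to it.

Taking $E=\ell_2$, with $\mu$ a strictly weaker norm, gives another locally bounded example with a separating dual, in which both $E$ and $Z/E$ are Banach spaces. It is not locally convex, since by (ii) some functionals on $E$ do not extend.

**3.2** In a space with (L), the right-hand sides at which an admissible program has a saddle-point are dense among *all* feasible right-hand sides. Indeed, if $b\in\operatorname{dom}\rho$ and $0\le\lambda<1$, then $\operatorname{dom}\rho-\lambda b$ contains $(1-\lambda)\operatorname{dom}\rho$. So the function $z\mapsto\rho(\lambda b+z)$ is again admissible.

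Three remarks delimit the results.

(a) Condition (R) cannot be dropped from (D). By Kalton's theorem [10], a non-locally convex F-space has a closed subspace $C$ and a point $u\notin C$ in its weak closure. Formula (19) then gives a closed program with $\rho(0)=0$, all of whose continuous affine minorants are at most $-1$ at $0$.

(b) Property (H) demands more than its counterpart for subspaces. Ribe's space [16] is separable and not locally convex, so it fails (H). But it has a line whose quotient is $\ell_1$. A closed weakly dense subspace therefore has codimension at most one, and hence is the whole space.

(c) We make no assertion about the density of support *functionals*, the other half of the Bishop–Phelps theorem. We also have no criterion like (N) for (L) or (BP) in arbitrary non-separable spaces.

**3.3** For the valuation problem of Debreu [4], let the commodity space $Z$ be any of the spaces of Theorem 1, ordered by a closed convex cone $P\ne\{0\}$. Let $Y$ be a closed convex production set with free disposal, $Y-P\subseteq Y$.

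A plan $y\in Y$ is efficient if $y+p\notin Y$ for every non-zero $p\in P$. Such a plan is a boundary point of $Y$. By (BP), it is a limit of plans in $Y$, each of which exactly maximizes profit at some non-null continuous price system. Free disposal makes these prices non-negative. No interior or core point of $Y$ is required, and $Z$ need not be locally convex.

## FOOTNOTE

¹ The objective is real-valued here, whereas [9] also allows vector objectives. The cone is part of the program. Theorem 1 thus covers all closed convex cones at once, including the space-spanning ones of [9]. The necessity statements of Theorem 2 use equality constraints, that is, $P=\{0\}$.
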